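# Exact minimax rates for translation invariant wavelet denoising beyond the number of vanishing moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much cycle spinning can improve the rate of wavelet denoising when the smoothness of the signal exceeds the number $D$ of vanishing moments of a Daubechies wavelet. The data are $N$ samples, in Gaussian white noise, of a periodic function of one variable from a ball of $B^s_{p,q}$, where $s>D$ and $p,q\ge1$. We keep the coarsest levels and allow on every other level an arbitrary nonlinearity of polynomial growth, fixed in advance. The smallest maximal mean-squared-error is then of order $N^{-2\gamma/(2\gamma+1)}$. Here $\gamma=D+p(s-D)/2$ if $p<2$ and $s<D+1/p$, and $\gamma=s-(1/p-1/2)_+$ otherwise. For the orthogonal transform the corresponding index is $D$. Soft-thresholding attains the optimal rate whenever $\gamma<2D$, while in the first case hard-thresholding loses a power of $N$. We also find the exact rate when all levels share one nonlinearity. That result rests on an inequality which shows that the error of noise-free translation invariant soft-thresholding, as a function of the threshold, has no saturation order, even for the Haar wavelet.

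## 1 Introduction

The theory of denoising in an orthonormal wavelet basis has two parts. The soft-threshold estimate is with high probability as smooth as the signal [11], and thresholding attains the minimax rate over Besov balls [10, 12]. In applications the orthogonal transform is often replaced by the translation invariant discrete wavelet transform (TIDWT), which averages the estimate over all shifts and gives smaller errors in experiments [8, 14].

Berkner and Wells [4] carried the smoothness part of the theory over to the TIDWT. Extending an observation from [8], they also showed that averaging raises the approximation order of the linear projections from $D$ to $2D$. They left the minimax part open, and they recorded two experimental findings: the TIDWT seems to call for higher thresholds, and it seems to favor hard- over soft-thresholding. The maximum of the noise coefficients was later analyzed by Haltmeier and Munk [13].

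For smoothness $1/p<s<D$ averaging cannot improve the best rate. Orthogonal thresholding with suitable level dependent thresholds is already optimal, and Jensen's inequality passes its risk bound on to the average. The question is therefore what happens for $s>D$. Gains from averaging are known there for linear methods, including random forests whose partitions do not depend on the responses [2, 15]. But linear methods are not minimax for $p<2$, and we know of no published exact rates for nonlinear translation invariant denoising on these Besov balls.

We give these rates for periodic signals in one dimension, Daubechies wavelets, $s>D$ and $p,q\ge1$. The lower bounds hold for all coefficientwise nonlinearities of polynomial growth that are fixed in advance and leave the coarsest levels unchanged. There are four conclusions.

- The best translation invariant rule beats every coefficientwise rule in the corresponding orthonormal basis by a power of $N$. It reaches the unrestricted minimax rate exactly when $p\ge2$.
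- Level dependent soft-thresholding is optimal in rate among all these rules when the index $\gamma$ from the abstract is below $2D$. Among rules that use one nonlinearity on all levels, soft-thresholding is optimal for every $s>D$.
- Hard-thresholding loses a power of $N$ if it uses one threshold. For $p<2$ and $s<D+1/p$ it does so even with level dependent thresholds.
- Without noise, soft-thresholding at $\lambda$ has squared error $O(\lambda^{4s/(2s+1)})$, however large $s$ is. Neither $D$ nor $2D$ limits this estimate.

Section 2 describes the TIDWT and proves that its autocorrelation filters cannot cancel each other. Section 3 collects what we need about Besov spaces. The noise-free estimate is derived in Section 4. Section 5 contains the stochastic model, the minimax theorems and a choice of thresholds from the data. An example and concluding remarks follow in Sections 6 and 7.

## 2 The translation invariant transform and its autocorrelation filters

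Let $N=2^L$. Vectors in $\mathbb R^N$ are extended periodically. We put $\|x\|_p=(N^{-1}\sum_k|x_k|^p)^{1/p}$ and $\|x\|=\|x\|_2$, with the corresponding inner product, and $\Delta_\nu x=x_{\cdot+\nu}-x$. The Frobenius norm of a matrix is $\|\cdot\|_F$. Positive constants $c,C$ never depend on $N$.

Let $(h_k)$ and $(g_k)$, $0\le k<2D$, be the Daubechies scaling and wavelet filters with $D\ge1$ vanishing moments. Then ([9])

$$M(\xi):=\tfrac12\Big|\sum_k h_ke^{ik\xi}\Big|^2=1-\frac{\int_0^\xi\sin^{2D-1}t\,dt}{\int_0^\pi\sin^{2D-1}t\,dt}.\tag{1}$$

We number the levels from coarse to fine, $0\le j<L$, and set

$$n_j=2^{L-j},\qquad t_j=2^{-j(D+1/2)}.$$

Let $w_j$ be the discrete wavelet produced by $L-j$ steps of the pyramid algorithm. It has unit $\ell^2$ norm, also after periodization, and its support lies in $[0,(2D-1)n_j]$. The TIDWT consists of the circulant matrices

$$W_jx(k)=N^{-1/2}\sum_iw_j(i)x_{k+i}.$$

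The orthogonal transform retains only the positions $k=ln_j$.

Let $\Phi$ and $\Psi$ be the autocorrelation functions of the scaling function and the wavelet. By [4, Lemma 6.2], $\sum_iw_j(i)w_j(i+\nu)=\Psi(\nu/n_j)$. Hence $A_j=2^jW_j^TW_j$ is convolution with $n_j^{-1}\Psi(\cdot/n_j)$. It has trace $2^j$, and its eigenvalue at the integer frequency $\omega$ is

$$\Pi_j(\omega)=\big(1-M(\pi\omega2^{-j})\big)\prod_{l=j+1}^{L-1}M(\pi\omega2^{-l}).\tag{2}$$

The translation invariant projection $P_J=\mathrm{Id}-\sum_{j\ge J}A_j$ has eigenvalues $\prod_{l=J}^{L-1}M(\pi\omega2^{-l})$ and trace $2^J$. In particular $P_0x$ is the mean of $x$. It follows that $\sum_j2^j\|W_jx\|^2=\|x\|^2-\|P_0x\|^2$, and by duality

$$\Big\|\sum_j2^jW_j^Ta_j\Big\|^2\le\sum_j2^j\|a_j\|^2\qquad(a_j\in\mathbb R^N).\tag{3}$$

Young's inequality, $\sum_i w_j(i)=0$ and $\sum_i|w_j(i)|\le Cn_j^{1/2}$ give

$$\|W_jx\|\le\|x\|_1,\qquad\|W_jx\|_p\le C2^{-j/2}\max_{|\nu|\le2Dn_j}\|\Delta_\nu x\|_p,\tag{4}$$

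and the same holds for $W_j^T$.

The filter $w_j$ annihilates polynomials of degree less than $D$, and its $D$th moment is $(n_j/2)^{D+1/2}\sum_kg_kk^D$. So there is a constant $\kappa\ne0$ such that

$$W_jx(k)=\kappa t_j\quad\text{if }x_i=(i/N)^D\text{ for }k\le i\le k+(2D-1)n_j.\tag{5}$$

Finally, $\Psi$ is Hölder continuous of some order $\theta\in(0,1]$. Therefore

$$\sum_i\big(w_j(i+\nu)-w_j(i)\big)^2=2-2\Psi(\nu/n_j)\le C(|\nu|/n_j)^\theta.\tag{6}$$

Different levels are not orthogonal, so noise admitted on one level might be cancelled by the others. The next lemma excludes this.

**Lemma 2.1** *There is a constant $C=C(D)$ such that for all real $b_0,\dots,b_{L-1}$*

$$\max_j2^jb_j^2\le C\Big\|\sum_jb_jA_j\Big\|_F^2.$$

Proof: Let the maximum be attained at $k$. Then $|\sum_jb_j\Pi_j|\ge|b_k|(U-V)$, where

$$U=\Pi_k-\sum_{j>k}2^{(k-j)/2}\Pi_j,\qquad V=\sum_{j<k}2^{(k-j)/2}\Pi_j.$$

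We first evaluate $U$ at $\omega=2^k$. For $k=L-1$ the value is $1$. Otherwise put $Q=\prod_{l=k+2}^{L-1}M(\pi2^{k-l})$. Since $\sin^{2D-2}$ is nondecreasing on $[0,\pi/2]$, Eq.(1) implies $M(\xi)\ge\cos^2(\xi/2)$ there. Thus

$$Q\ge\prod_{l\ge3}\cos^2(\pi2^{-l})=8/\pi^2.$$

At $\omega=2^k$ we have $\Pi_k=\Pi_{k+1}=Q/2$ and $\sum_{j\ge k+2}\Pi_j=1-Q$. Hence

$$U(2^k)\ge Q(1-2^{-3/2})-\tfrac12>\tfrac1{50}.$$

Let $0<\delta<1$ and let $\Omega$ be the set of integers in $[2^k,(1+\delta)2^k]$, so that $\delta2^k\le\#\Omega\le2^k$. Since $|\Pi_j'|\le C2^{-j}$, we have $U\ge1/50-C\delta$ on $\Omega$.

For $j<k$, the factor with $l=k$ in Eq.(2) is at most $C\delta^2$ on $\Omega$. The factors preceding it form the eigenvalue of $A_j$ for signals of length $2^k$, so their product has sum at most $2^j$ over $\Omega$. This gives $\sum_\Omega V\le C\delta^22^k$.

For a small fixed $\delta$ the mean of $U-V$ over $\Omega$ is therefore at least $1/100$. By the Cauchy-Schwarz inequality, $\sum_\Omega|\sum_jb_j\Pi_j|^2\ge10^{-4}\delta2^kb_k^2$. □

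## 3 Besov spaces and local polynomial approximation

We use the Besov spaces $B^s_{p,q}$ of $1$-periodic functions, with $1\le p,q\le\infty$ and $s>1/p$ (see [18]). The vector of samples $f(k/N)$ is denoted by $\mathbf f$. We recall the embedding

$$B^s_{p,q}\subset B^{s'}_{2,\infty},\qquad s'=s-(1/p-1/2)_+ .$$

The following estimate is standard.

**Lemma 3.1** *Let $r\ne s$ be a positive integer and let $a\ge1$. Denote by $e_{j,l}$ the uniform distance of $f$ from the polynomials of degree less than $r$ on $[(l-a)2^{-j},(l+a)2^{-j}]$. Then*

$$\Big(2^{-j}\sum_{0\le l<2^j}e_{j,l}^p\Big)^{1/p}\le C2^{-j\min(s,r)}\|f\|_{B^s_{p,\infty}}.$$

Proof: Let the norm of $f$ be $1$. Write $f=\sum_if_i$, with trigonometric polynomials $f_i$ of degree at most $2^{i+1}$ and $\|f_i\|_{L^p}\le C2^{-is}$. By the Plancherel-Pólya and Bernstein inequalities, the suprema of $|f_i^{(m)}|$ over the given intervals have $p$th power mean at most $C2^{i(m-s)}\max(1,2^{(i-j)/p})$. Approximate $f_i$ by a Taylor polynomial for $i\le j$ and by zero for $i>j$. The resulting bound is

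$$C\sum_{i\le j}2^{-jr}2^{i(r-s)}+C\sum_{i>j}2^{-is}2^{(i-j)/p}\le C2^{-j\min(s,r)}.\qquad\square$$

Suppose a convolution $H$ annihilates polynomials of degree less than $r$, and its kernel has bounded $\ell^1$ norm and support in $[-Cn_j,Cn_j]$. Then the lemma yields

$$\|H\mathbf f\|_p\le C2^{-j\min(s,r)}\|f\|_{B^s_{p,\infty}}\qquad(r\ne s).\tag{7}$$

For lower bounds we use test functions. Let $\varrho$ be a fixed smooth function supported in an interval of length $1$. If $f$ is a sum of $n$ disjointly supported translates of $\pm\varrho(\cdot/\ell)$, $\ell\le1$, then

$$\|f\|_{B^s_{p,q}}\le C\ell^{-s}(n\ell)^{1/p}.\tag{8}$$

This follows from $\|f\|_{B^s_{p,1}}\le C\|f\|_{L^p}^{1-s/r}\|f\|_{W^r_p}^{s/r}$ with an integer $r>s$.

## 4 The approximation order of translation invariant soft-thresholding

Let $S_{J,\lambda}$ keep the levels $j<J$ and apply $y\mapsto\operatorname{sgn}(y)(|y|-\lambda)_+$ to the coefficients of the other levels. In particular $S_{J,\infty}=P_J$. With the clipping function $\chi(y)=\max(-\lambda,\min(y,\lambda))$ we have

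$$x-S_{J,\lambda}x=\sum_{j\ge J}2^jW_j^T\chi(W_jx).\tag{9}$$

Where the coefficients are large, the clipped sequence is constant, and $W_j^T$ annihilates it. A related mechanism connects translation invariant shrinkage with nonlinear diffusion [7, 16]. We use it to compare the error with an expansion of arbitrarily high order.

Fix an integer $r\ge1$, unrelated to $D$. On level $i$ divide a period into $2^i$ blocks $I$ of length $n_i$, and write $i(I)=i$. Let $E_i$ be the orthogonal projection onto the vectors that agree on each block with a polynomial of degree less than $r$. Put

$$x_I=(E_{i+1}x-E_ix)1_I\quad(1\le i(I)=i<L),\qquad x_I=E_1x\quad(i(I)=0).$$

Then $x=\sum_Ix_I$ is an orthogonal decomposition. It is a discrete form of Alpert's expansion [1].

**Lemma 4.1** *If $y$ is a sum of some of the $x_I$ of level $i$, then $2^j\|W_jy\|^2\le C2^{-\theta|i-j|}\|y\|^2$.*

Proof: Let $j\ge i$, and let $u$ be the restriction of $y$ to half a block. Since $u$ is a polynomial there, its total variation is at most $C\max|u|$, and $\max|u|^2\le Cn_i^{-1}\sum_ku_k^2$. Hence $\|\Delta_\nu u\|^2\le C(|\nu|/n_i)\|u\|^2$. At most two such pieces contribute to each entry of $\Delta_\nu y$. So the same bound holds for $y$, and Eq.(4) gives the claim.

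Let $j<i$. Then $y$ has sum zero on every block of level $i$. In the definition of $W_jy(k)$ we may therefore subtract from $w_j(\cdot-k)$ its block averages. By Eq.(6) the remainder has squared $\ell^2$ norm at most $C2^{-\theta(i-j)}$. Thus

$$|W_jy(k)|^2\le CN^{-1}2^{-\theta(i-j)}\sum_{|m-k|\le2Dn_j}y_m^2,$$

and we average over $k$. □

**Lemma 4.2** *Suppose $\|a_j\|_\infty\le\lambda$ and the total variation of $a_j$ over a period is at most $m_j\lambda$. Then*

$$\Big\|\sum_j2^jW_j^Ta_j\Big\|^2\le C\lambda^2\sum_jm_j.$$

Proof: We have $\|\Delta_\nu a_j\|_1\le|\nu|m_j\lambda/N$. Since circulant matrices commute, Eq.(4) gives for $j\le k$

$$|\langle2^jW_j^Ta_j,2^kW_k^Ta_k\rangle|\le2^{j+k}\lambda\|W_j^TW_ka_j\|_1\le C2^{(j-k)/2}\lambda^2m_j.$$

Summation over $j\le k$ finishes the proof. □

**Theorem 4.1** *For every $r$ there is a constant $C=C(D,r)$ such that for all $x\in\mathbb R^N$, all $J$ and all $0<\lambda<\infty$*

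$$\|x-S_{J,\lambda}x\|^2\le C\lambda^2\sum_I\log\Big(1+\frac{\|x_I\|^2}{\lambda^2}\Big).\tag{10}$$

*In particular, for every $s>1$, uniformly for $f$ in a ball of $B^s_{1,\infty}$ and $0<\lambda\le1$,*

$$\|\mathbf f-S_{J,\lambda}\mathbf f\|^2\le C\lambda^{4s/(2s+1)}.\tag{11}$$

Proof: Put

$$v_{I,j}=2^{-\theta|i(I)-j|/2}\|x_I\|^2,\qquad\Lambda_j=\{I:v_{I,j}>\lambda^2\},\qquad y_j=\sum_{I\in\Lambda_j}x_I.$$

Lemma 4.1 and the Cauchy-Schwarz inequality over the levels give

$$2^j\|W_j(x-y_j)\|^2\le C\sum_{I\notin\Lambda_j}v_{I,j}.$$

The vector $y_j$ is piecewise polynomial with at most $3\#\Lambda_j$ breakpoints. Call $k$ exceptional if the window of $W_j$ at $k$ contains a breakpoint. There are at most $Cn_j\#\Lambda_j$ such positions. Let $a_j$ be zero at these positions and equal to $\chi(W_jy_j)$ at all others. If $\Lambda_j$ is empty, then $a_j=0$.

Otherwise the nonexceptional positions form at most $3\#\Lambda_j$ intervals. On each of them $W_jy_j$ is a polynomial of degree less than $r$, so it has at most $r$ monotone pieces. The total variation of $a_j$ is therefore at most $C\lambda\#\Lambda_j$. Since $\chi$ is $1$-Lipschitz and bounded by $\lambda$,

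$$2^j\|\chi(W_jx)-a_j\|^2\le C\sum_{I\notin\Lambda_j}v_{I,j}+C\lambda^2\#\Lambda_j.$$

In Eq.(9) we apply Lemma 4.2 to the $a_j$ and Eq.(3) to the remainders. This gives

$$\|x-S_{J,\lambda}x\|^2\le C\sum_I\sum_j\min(\lambda^2,v_{I,j}).$$

The $v_{I,j}$ decrease geometrically in $|i(I)-j|$. Hence the inner sum is at most $C\lambda^2\log(1+\|x_I\|^2/\lambda^2)$, which proves Eq.(10).

Now take $x=\mathbf f$ and $r>s$. For the $l$th block of level $i\ge1$ we have $\|x_I\|\le2^{-i/2}e_{i,l}$, and on level $0$ we have $\|x_I\|\le\sup|f|$. By Lemma 3.1 the mean of $\|x_I\|$ over level $i$ is at most $C2^{-i(s+1/2)}$. Using $\log(1+u^2)\le2\log(1+u)$ and concavity, we bound the sum in Eq.(10) by

$$2\sum_i2^i\log\big(1+C2^{-i(s+1/2)}/\lambda\big)\le C\lambda^{-2/(2s+1)}.\qquad\square$$

Remark: For the orthogonal transform, Eq.(5) shows that the exponent in Eq.(11) cannot exceed $4D/(2D+1)$. After averaging, the Haar wavelet obeys the bound that otherwise requires more than $s$ vanishing moments.

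## 5 Minimax denoising with redundant wavelet coefficients

### 5.1 The stochastic model

We observe $\mathbf d=\mathbf f+\sigma\mathbf z$, where $\mathbf z$ has independent $N(0,1)$ entries and $\sigma>0$ is known and fixed. The noise in each coefficient $W_j\mathbf d(k)$ is distributed as

$$\xi\sim N(0,\epsilon^2),\qquad\epsilon=\sigma/\sqrt N.$$

From now on $s>D$, and $\Theta$ is a ball about zero in $B^s_{p,q}$. We fix $j_0$ with $2^{j_0}\ge16D$ and take $N$ sufficiently large. Constants may depend on $D,j_0,\sigma$ and $\Theta$.

A *rule* $\eta$ is a sequence of Borel functions $\eta_j:\mathbb R\to\mathbb R$ of at most polynomial growth, with $\eta_j(y)=y$ for $j<j_0$. It may depend on $N,\sigma$ and $\Theta$, but not on the data. Its estimate and its maximal risk are

$$T_\eta\mathbf d=P_0\mathbf d+\sum_j2^jW_j^T\eta_j(W_j\mathbf d),\qquad R(\eta)=\sup_{f\in\Theta}E\|T_\eta\mathbf d-\mathbf f\|^2.$$

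Soft- and hard-threshold rules may use any thresholds $\lambda_j\in[0,\infty]$ for $j\ge j_0$. Rates are written as

$$\rho_N(\beta)=N^{-2\beta/(2\beta+1)}.$$

The minimax rate over all estimators is $\rho_N(s)$ ([10, 12]). By Eq.(7) with $r=D$,

$$\|W_j\mathbf f\|_1\le Ct_j\qquad(f\in\Theta).\tag{12}$$

**Lemma 5.1** *If $f\in\Theta$ and $\epsilon\sqrt{2\log N}\le\lambda\le\infty$, then*

$$E\|S_{J,\lambda}\mathbf d-S_{J,\lambda}\mathbf f\|^2\le C\epsilon^2\big(2^J+\lambda^{-2/(2D+1)}\big).$$

Proof: The projection $P_J$ contributes $\epsilon^2\operatorname{tr}P_J^2\le\epsilon^22^J$, which settles $\lambda=\infty$. For finite $\lambda$ the soft-threshold function $\eta$ satisfies

$$E\big(\eta(u+\xi)-\eta(u)\big)^2\le\epsilon^2\min\big(1,|u|/\lambda+1/N\big).$$

The bound $\epsilon^2$ follows from the Lipschitz property. For $|u|\le\lambda$ the left side is at most $E(|\xi|+|u|-\lambda)_+^2$. This is convex in $|u|$, equals $\epsilon^2$ at $|u|=\lambda$, and is at most $\epsilon^2e^{-\lambda^2/2\epsilon^2}\le\epsilon^2/N$ at $u=0$.

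By Eqs.(3) and (12), the thresholded levels contribute at most $\epsilon^2+\epsilon^2\sum_j2^j\min(1,Ct_j/\lambda)$. Summing the two geometric series gives the claim. □

For the lower bounds put $\mu_j(y)=E\eta_j(y+\xi)$. These functions are smooth. Gaussian integration by parts gives $E[(T_\eta\mathbf d)_kz_l]=\sigma G_f(k,l)$, where

$$G_f=P_0+\sum_j2^jW_j^T\operatorname{diag}\big(\mu_j'(W_j\mathbf f)\big)W_j.$$

By Bessel's inequality,

$$E\|T_\eta\mathbf d-\mathbf f\|^2\ge\epsilon^2\|G_f\|_F^2.\tag{13}$$

This is the information inequality; see [6] for its use in minimax problems.

We bound the bias from below by pairing it with $\mathbf f$. Since $W_j^T$ annihilates constants, every $f\in\Theta$ satisfies

$$\sqrt{R(\eta)}\,\|\mathbf f\|\ge\sum_j2^j\big\langle W_j\mathbf f,\;W_j\mathbf f-\mu_j(W_j\mathbf f)+\mu_j(0)\big\rangle.\tag{14}$$

For threshold rules $y-\eta_j(y)$ is odd, and nonnegative for $y\ge0$. Then $\mu_j(0)=0$ and $y(y-\mu_j(y))\ge0$, so all terms in Eq.(14) are nonnegative.

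**Lemma 5.2** *There are constants $0<c_0\le1$ and $C_0$ such that every rule satisfies*

$$\epsilon^22^j\mu_j'(y)^2\le C_0R(\eta)\quad\text{for }|y|\le c_0t_j,\ 0\le j<L.$$

Proof: Fix a smooth $F$, supported in $(-1/2,1/2)$, with $F(x)=x^D$ for $|x|\le1/4$. The periodic extension of $f=aF$ belongs to $\Theta$ for $|a|\le c$. Put $b_j=\mu_j'(a\kappa t_j)$.

Let $|k|\le N/8$. For $j\ge j_0$, all coefficients that enter row $k$ of $G_f$ equal $a\kappa t_j$, by Eq.(5) and the choice of $j_0$. For $j<j_0$ we have $\mu_j'\equiv1$. Hence at least $N/4$ rows of $G_f$ agree with those of the circulant matrix $P_0+\sum_jb_jA_j$. Since $P_0A_j=0$, we obtain $\|G_f\|_F^2\ge\frac14\|\sum_jb_jA_j\|_F^2$. Now apply Eq.(13) and Lemma 2.1. □

Let $J^*$ be the smallest integer $\ge j_0$ with $\epsilon^22^{J^*}\ge C_0R(\eta)$. The case $j=0$ of the lemma gives $C_0R(\eta)\ge\epsilon^2$. Therefore

$$R(\eta)\asymp\epsilon^22^{J^*},\qquad|\mu_j'(y)|\le2^{(J^*-j)/2}\quad\text{for }|y|\le c_0t_j.\tag{15}$$

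In particular,

$$R(\eta)\ge c2^{-2\beta J^*}\quad\text{implies}\quad R(\eta)\ge c'\rho_N(\beta).\tag{16}$$

When we prove such a bound with $\beta\ge D$, we may assume $R(\eta)\le\rho_N(D)$. Then $2^{J^*}\le CN^{1/(2D+1)}$, so any fixed number of levels above $J^*$ is available.

### 5.2 Level dependent rules

We call the parameters *intermediate* if $p<2$ and $D<s<D+1/p$, and define

$$\gamma=\begin{cases}D+\frac p2(s-D)&\text{in the intermediate case,}\\ s'=s-(1/p-1/2)_+&\text{otherwise.}\end{cases}$$

We always have $\gamma>D$. In the intermediate case $\max(D,s')<\gamma<D+1/2<2D$.

**Theorem 5.1** *Let $s>D$ and $1\le p,q\le\infty$.*

1. *The infimum of $R(\eta)$ over all rules is of order $\rho_N(\gamma)$.*
2. *If $\gamma\ne2D$, the infimum over soft-threshold rules is of order $\rho_N(\min(\gamma,2D))$.*
3. *If $\gamma\ne2D$, the infimum over hard-threshold rules is of order $\rho_N(\min(\max(D,s'),2D))$.*
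4. *If the rules are applied to the orthogonal transform instead, the infimum over all rules is of order $\rho_N(D)$.*

Proof: *Step 1. Soft-thresholding in the intermediate case.* The filter $\Delta_\nu W_j$ annihilates polynomials of degree at most $D$, and $s<D+1$. For $|\nu|\le2Dn_j$, Eq.(7) gives

$$\|\Delta_\nu\chi(W_j\mathbf f)\|^2\le(2\lambda)^{2-p}\|\Delta_\nu W_j\mathbf f\|_p^p\le C\lambda^{2-p}2^{-jp(s+1/2)}.$$

Take $\lambda=t_J$. By Eqs.(9) and (4),

$$\|\mathbf f-S_{J,t_J}\mathbf f\|\le Ct_J^{1-p/2}\sum_{j\ge J}2^{j/2-jp(s+1/2)/2}\le C2^{-\gamma J}.$$

Choose $2^J\asymp N^{1/(2\gamma+1)}$. Since $\gamma>D$, the ratio $t_J/\epsilon$ grows like a power of $N$. Lemma 5.1 applies and bounds the stochastic term by $C\epsilon^22^J$. The risk is $O(\rho_N(\gamma))$.

*Step 2. Linear rules.* The filter $A_j$ annihilates polynomials of degree less than $2D$. If $s'\ne2D$, Eq.(7) for $B^{s'}_{2,\infty}$ gives $\|\mathbf f-P_J\mathbf f\|\le C2^{-J\min(s',2D)}$. Thus the thresholds $0$ and $\infty$ attain $\rho_N(\min(s',2D))$.

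General linear rules attain $\rho_N(s')$ by extrapolation. Fix an integer $r>s'$. Near $u=0$, the Fourier transform of the kernel of $P_j$ is $\hat\Phi(n_ju)/\hat\Phi(u)$. Its Taylor coefficients of order less than $r$ are polynomials in $n_j$ of degree less than $r$. Let $\alpha_0,\dots,\alpha_{r-1}$ be the Lagrange weights for evaluation at $1$ from the nodes $n_J,\dots,n_{J+r-1}$. They are bounded in terms of $r$ and have sum $1$.

Then $\sum_i\alpha_iP_{J+i}$ reproduces polynomials of degree less than $r$, and for $J\ge j_0$ it has the form $T_\eta$. Its squared bias is $O(2^{-2s'J})$ by Eq.(7), and its variance is $O(\epsilon^22^J)$. Together with Step 1, this proves the upper bounds in parts 1 and 2.

*Step 3. The lower bound for all rules.* Let $\varrho$ be smooth, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Put $m=J^*+K$, with a constant $K$ chosen below, and

$$f(x)=a\sum_{l<n}\pm\varrho(2^mx-l).$$

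With a small constant $c$ we choose

$$\begin{array}{lll}
a=c2^{-ms},&n=2^m&\text{if }p\ge2,\\
a=c2^{-m(s-1/p)},&n=1&\text{if }p<2,\ s\ge D+1/p,\\
a=c2^{-mD},&n=\lceil2^{m(1-p(s-D))}\rceil&\text{in the intermediate case.}
\end{array}$$

In each case $f\in\Theta$ by Eq.(8), and $\|\mathbf f\|^2\asymp a^2n2^{-m}\asymp2^{-2\gamma m}$. Moreover $\sup|f^{(D)}|\le Cc$. By Taylor's formula we can therefore arrange that $|W_j\mathbf f|\le c_0t_j$ on every level. Eqs.(14) and (15) give

$$\sqrt{R(\eta)}\,\|\mathbf f\|\ge\|\mathbf f\|^2-\|P_0\mathbf f\|^2-\sum_j2^{(J^*-j)/2}\,2^j\|W_j\mathbf f\|^2.$$

We average over independent signs, which do not affect $\|\mathbf f\|$. A single sampled bump $u$ satisfies $\|u\|_1^2\le2^{-m}\|u\|^2$. By Eq.(4), the average of $2^j\|W_j\mathbf f\|^2$ is at most $\min(1,2^{j-m})\|\mathbf f\|^2$. The average of $\|P_0\mathbf f\|^2$ is at most $2^{-m}\|\mathbf f\|^2$.

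The subtracted terms thus have average at most $C2^{-K/2}\|\mathbf f\|^2$. For a large fixed $K$ we get $R(\eta)\ge\|\mathbf f\|^2/4\ge c2^{-2\gamma J^*}$. Eq.(16) completes part 1.

*Step 4. Threshold rules cannot exceed the index $2D$.* Take $f=c\cos2\pi x$, with $c$ so small that $f\in\Theta$ and $|W_j\mathbf f|\le c_0t_j$. For a threshold rule we may keep only the term $j=J^*+2$ in Eq.(14). By Eq.(15) it is at least $\frac12\Pi_j(1)\|\mathbf f\|^2$. Eqs.(1) and (2) give $\Pi_j(1)\ge c2^{-2Dj}$. Hence $R(\eta)\ge c2^{-4DJ^*}$, and $R(\eta)\ge c\rho_N(2D)$. This completes part 2, and also part 3 outside the intermediate case.

*Step 5. The index $D$.* For the hard-threshold function $\eta(y)=y1_{\{|y|>\lambda\}}$ with $\lambda\ge\epsilon$,

$$E\big(\eta(u+\xi)-u\big)^2\le C\min(\lambda^2,\lambda|u|)+C\epsilon^2e^{-\lambda^2/16\epsilon^2}.\tag{17}$$

Indeed, the error is always at most $\lambda+|\xi|$, and for $|u|<\lambda/2$ its square is at most $u^2+\xi^21_{\{|\xi|>\lambda/2\}}$.

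As in [10], choose $t_J\asymp\epsilon$ and $\lambda_j=4\epsilon\sqrt{(j-J)_+}$. Eqs.(3), (12) and (17) give the risk bound $C\epsilon^22^J\asymp\rho_N(D)$. With Step 2 this proves the upper bound in part 3.

The same computation applies to the orthogonal transform, because Lemma 3.1 gives Eq.(12) for the decimated coefficients as well. Conversely, take the two signals $\pm aF$ from Lemma 5.2, with $a$ fixed. A fixed fraction of their orthogonal coefficients of level $J$ equal $\pm a\kappa t_J$, which is of size $\epsilon$. Any function of one noisy coefficient has mean-squared-error at least $c\epsilon^2$, averaged over the two signs. Summation over these coefficients proves part 4.

*Step 6. Hard-thresholding in the intermediate case.* Put $\beta=\max(D,s')$ and $\zeta=D+1/p-s>0$. With the standard normal density $\varphi$,

$$\mu_j'(y)=P\{|y+\xi|>\lambda_j\}+\frac{\lambda_j}\epsilon\Big[\varphi\Big(\frac{\lambda_j-y}\epsilon\Big)+\varphi\Big(\frac{\lambda_j+y}\epsilon\Big)\Big].\tag{18}$$

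Thus $\mu_j'\ge0$, and $\mu_j'(\lambda_j)\ge\frac12+\lambda_j/(3\epsilon)$ for finite $\lambda_j$.

Consider the window of levels $J^*+K\le j\le J^*+3K$, with a large fixed $K$. On these levels Eq.(15) forces $\lambda_j>c_0t_j$. Applied at $y=0$, it also forces $\lambda_j/\epsilon$ to be so large that $\mu_j'\le1/2$ on $[-\lambda_j/2,\lambda_j/2]$.

By Eq.(8) there is $c_1\le c_0$ such that

$$f_\ell(x)=c_1\kappa^{-1}\ell^{D-\zeta}F(x/\ell)\in\Theta\quad\text{for all }0<\ell\le1.$$

If $\ell\ge2^{j_0-j}$, Eq.(5) gives $W_j\mathbf f_\ell(k)=c_1\ell^{-\zeta}t_j$ on the set $Z=\{k:|k|\le\ell N/8\}$. We distinguish two cases.

Suppose first that $\lambda_j=c_1\ell^{-\zeta}t_j$ for some $j$ in the window and some $\ell\in[2^{j_0-j},1]$. All summands of $G_{f_\ell}$ are positive semidefinite. Discarding the other levels and the positions outside $Z$ therefore decreases the Frobenius norm. Since $\Psi\ge1/2$ near zero and $\#Z\ge n_j$,

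$$\|G_{f_\ell}\|_F^2\ge\mu_j'(\lambda_j)^2\sum_{k,l\in Z}A_j(k,l)^2\ge c\,\mu_j'(\lambda_j)^2\,\ell2^j.$$

Now $2D+1-2\zeta=2s'$, so Eq.(13) yields

$$R(\eta)\ge c\lambda_j^2\ell2^j\asymp2^{-2Dj}\ell^{1-2\zeta}\ge c2^{-2\beta j}.$$

In the remaining case $\lambda_j\ge c2^{j\zeta}t_j=c2^{-js'}$ throughout the window. Put $m=J^*+2K$ and $f=c'2^{-m(s-1/p)}\varrho(2^m\cdot)$, so that $\|\mathbf f\|\asymp c'2^{-ms'}$. For small $c'$, depending on $K$, we have $f\in\Theta$ and $|W_j\mathbf f|\le\|\mathbf f\|\le\lambda_j/2$ in the window.

By Eq.(4), $2^j\|W_j\mathbf f\|^2\le C2^{-|j-m|}\|\mathbf f\|^2$, and $\|P_0\mathbf f\|^2\le2^{-m}\|\mathbf f\|^2$. For large $K$ the window therefore carries at least half of $\|\mathbf f\|^2$. Eq.(14) gives $R(\eta)\ge\|\mathbf f\|^2/16\ge c2^{-2\beta m}$.

In both cases $R(\eta)\ge c2^{-2\beta J^*}$, and Eq.(16) completes part 3. □

The intermediate exponent has a simple interpretation. Averaging makes it cheap to discard the coefficients of size $t_j$ that a smooth trend produces. But a rule that sees one coefficient at a time must then discard every feature whose coefficients have that size. It therefore misses all fine structure with a sufficiently small $D$th derivative, and $2^{-\gamma j}$ is the largest norm such structure can have on level $j$. Hard-thresholding has a second loss: a trend can hold the coefficients at the discontinuity, where the noise is amplified.

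### 5.3 One nonlinearity for all levels

A rule is *common* if $\eta_j$ is the same function for all $j\ge j_0$. We then write $\mu$ for $\mu_j$. Put

$$\gamma_1=\frac{s(2D+1)}{2s+1}=D+\frac{s-D}{2s+1}.$$

**Lemma 5.3** *If a common rule satisfies $|\mu'|\le1/2$ on $[-v,v]$, where $N^{-1}\le v\le1$, then $R(\eta)\ge cv^{4s/(2s+1)}$.*

Proof: Let $k\ge j_0$ be minimal with $2^{-k(s+1/2)}\le v$. For large $N$ we have $k<L-1$. Take $f=c2^{-ks}\cos(2\pi2^kx)\in\Theta$ with $c\le1$. Then $P_0\mathbf f=0$. By Eq.(2), $W_j\mathbf f=0$ for $j<k$, and $|W_j\mathbf f|\le2^{-ks-j/2}\le v$ for $j\ge k$. Eq.(14) gives $R(\eta)\ge\|\mathbf f\|^2/4$. □

**Theorem 5.2** *Let $s>D$ and $1\le p,q\le\infty$.*

1. *Uniformly for $\epsilon\sqrt{2\log N}\le\lambda\le1$, the common soft-threshold rule has maximal risk*
$$R\asymp\lambda^{4s/(2s+1)}+\epsilon^2\lambda^{-2/(2D+1)}.\tag{19}$$
2. *The infimum of $R(\eta)$ over all common rules is of order $\rho_N(\gamma_1)$. Soft-thresholding attains this order with $\lambda/\epsilon\asymp N^{(\gamma_1-D)/(2\gamma_1+1)}$.*
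3. *The infimum over common hard-threshold rules is of order $(\log N/N)^{2D/(2D+1)}$.*

Proof:

1. The upper bound follows from Eq.(11) and Lemma 5.1 with $J=j_0$. For the lower bound note that $\mu'(y)=P\{|y+\xi|>\lambda\}$. Lemma 5.3 with $v=\lambda/2$ gives the first term. If $\lambda\le c_0t_{j_0}$, take the largest $j$ with $\lambda\le c_0t_j$. It satisfies $j<L$ and $2^j\asymp\lambda^{-2/(2D+1)}$. Since $\mu'(\lambda)\ge1/2$, Lemma 5.2 gives the second term. For larger $\lambda$ that term is $O(\epsilon^2)$ and is dominated by the first.

2. The stated threshold balances the two terms in Eq.(19). For an arbitrary common rule, Eq.(15) allows $v=c_0t_{J^*+2}$ in Lemma 5.3; here $v\ge cN^{-1/2}$ by the reduction after Eq.(16). Hence $R(\eta)\ge c2^{-2\gamma_1J^*}$, and Eq.(16) applies.

3. The upper bound follows from Eqs.(3), (12) and (17) with $\lambda=4\epsilon\sqrt{\log N}$. For the lower bound we may assume $R(\eta)\le N^{-1/2}$. Lemma 5.2 with $j=L-1$ and $y=0$, together with Eq.(18), gives $P\{|\xi|>\lambda\}\le CN^{-1/4}$. Thus $\lambda\ge c\epsilon\sqrt{\log N}$. Lemma 5.3 with $v=\min(1,\lambda/2)$ then shows that $\lambda\le c_0t_{j_0}$ for large $N$. Choose $j$ as in part 1. Since $\mu'(\lambda)\ge\lambda/(3\epsilon)$, Lemma 5.2 yields $R(\eta)\ge c\lambda^22^j\ge c\lambda^{4D/(2D+1)}$. □

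Remark: The universal threshold and the larger threshold proposed in [4] both fall under part 1, with $\lambda\asymp\epsilon\sqrt{\log N}$. Their maximal risk is of order

$$N^{-2D/(2D+1)}(\log N)^{-1/(2D+1)}.$$

This is of smaller order than the risk of every rule for the orthogonal transform. Part 2 shows that raising the threshold by a power of $N$ improves it further. The reason is the small bias in Theorem 4.1.

### 5.4 Choosing the thresholds from the data

The soft-threshold rules used in Theorem 5.1 belong to a short list that does not depend on $\Theta$. Let $\mathcal M$ consist of the maps $P_J$, $j_0\le J<L$, and of those maps $S_{J,t_J}$, $J\ge j_0$, for which $t_J\ge\epsilon\sqrt{8\log N}$. Let $\hat S\in\mathcal M$ minimize Stein's criterion [17]

$$\|\mathbf d-S\mathbf d\|^2+2\epsilon^2\operatorname{div}S(\mathbf d).$$

As in [5], the criterion is applied to the reconstructed signal.

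**Theorem 5.3** *For every ball $\Theta$ with $s>D$, $1\le p,q\le\infty$ and $\gamma\ne2D$,*

$$\sup_{f\in\Theta}E\|\hat S\mathbf d-\mathbf f\|^2\le C\rho_N(\min(\gamma,2D)).$$

Proof: Each $S\in\mathcal M$ is Lipschitz, with a symmetric Jacobian between $0$ and $\mathrm{Id}$. Put

$$\ell_S=\|S\mathbf d-\mathbf f\|,\qquad r_S^2=E\ell_S^2,\qquad Y_S=\langle\sigma\mathbf z,S\mathbf d-\mathbf f\rangle-\epsilon^2\operatorname{div}S(\mathbf d).$$

The criterion equals $\ell_S^2-2Y_S+\|\sigma\mathbf z\|^2$. The second order Stein identity [3], valid for Lipschitz maps, states

$$EY_S^2=\epsilon^2r_S^2+\epsilon^4E\operatorname{tr}\big((\nabla S)^2\big).$$

For $S=S_{J,\lambda}\in\mathcal M$ we have $P\{|\xi|>\lambda/2\}\le1/N$. By Eq.(12),

$$E\operatorname{tr}\big((\nabla S)^2\big)\le E\operatorname{div}S\le2^J+\sum_{j\ge J}2^j\big(2\|W_j\mathbf f\|_1/\lambda+1/N\big)\le C2^J.$$

On the other hand $G_f\ge A_{J-1}\ge0$ as quadratic forms. Eq.(13) and Lemma 2.1 give $r_S^2\ge c\epsilon^22^J$. Hence $EY_S^2\le C\epsilon^2r_S^2$.

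The Gaussian Poincaré inequality gives $E(r_S-\ell_S)^2\le2\operatorname{Var}\ell_S\le2\epsilon^2$. Since $\#\mathcal M\le2L$, the variable

$$X=\max_{S\in\mathcal M}\max\big(|Y_S|/r_S,\ |r_S-\ell_S|\big)$$

satisfies $EX^2\le CL\epsilon^2$. Minimality of $\hat S$ implies, for every $S\in\mathcal M$,

$$\ell_{\hat S}^2\le\ell_S^2+2X(\ell_{\hat S}+X)+2X(\ell_S+X),$$

and so $\ell_{\hat S}\le\ell_S+4X$. Therefore $E\ell_{\hat S}^2\le2\min_Sr_S^2+CL\epsilon^2$. Steps 1 and 2 in the proof of Theorem 5.1 bound the minimum, and the last term is of smaller order. □

## 6 An example

For the Haar wavelet and a ball of $B^{3/2}_{1,q}$ we have $s'=1$, $\gamma=5/4$ and $\gamma_1=9/8$. The orders of the smallest maximal risks are as follows.

| Class of estimators | Order of the risk |
|---|---|
| TIDWT, one hard threshold | $(\log N/N)^{2/3}$ |
| TIDWT, level dependent hard thresholds | $N^{-2/3}$ |
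| Orthogonal transform, all rules | $N^{-2/3}$ |
| TIDWT, one soft threshold, or all common rules | $N^{-9/13}$ |
| TIDWT, level dependent soft thresholds, or all rules | $N^{-5/7}$ |
| All estimators | $N^{-3/4}$ |

## 7 Concluding remarks

Theorems 5.1 and 5.2 answer the minimax question of [4] at the level of rates, for $s>D$ and $p,q\ge1$. They do not contradict the experiments that favor hard-thresholding. Those compare the methods on particular signals, whereas we compare maximal risks after tuning.

We have not treated $s=D$ or $p<1$, nor threshold rules on the line $\gamma=2D$. The lower bounds concern rules fixed in advance and do not cover methods that pool several coefficients. The proof of Theorem 4.1 uses that a polynomial in one variable has boundedly many monotone pieces. For images the threshold is crossed along curves, and a different estimate will be needed.
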